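# Private Synthetic Data at Large Privacy Budgets: Minimax Rates and the Return of the Ambient Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For $n$ points in $[0,1]^d$ whose support has packing-growth dimension $k>1$, Zare Moayedi, Asadi, Yassaee and Aminian (2026) release $\varepsilon$-differentially private synthetic data with expected $1$-Wasserstein error of order $(\varepsilon n)^{-1/k}$. Their matching lower bound assumes $\varepsilon\le1$. We determine how far the rate can be improved at larger budgets. Suppose that the data occupy at most $A2^{jk}$ unknown dyadic cubes of side $2^{-j}$ for every $j$, where $1<k\le d$. Under replacement adjacency and the $\ell_\infty$ metric, we find the minimax error for all $n$, $d$ and $\varepsilon$, up to factors depending only on $k$ and $A$. For $d\le\varepsilon\le(2+d-d/k)\ln n$ it is

$$n^{-1/k}\exp\Big(-\frac{\varepsilon}{d+2k/(k-1)}\Big).$$

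The error therefore falls exponentially in the budget, at a speed limited by the ambient dimension. For $\varepsilon\ge d$ the lower bound also covers $(\varepsilon,\frac12)$-private mechanisms, and for integer $k<d$ it holds on unknown Lipschitz graphs. For $\varepsilon\ge1$, one mechanism attains the rate without knowing $k$ or $A$. When $k=1$ and $d\ge2$ is fixed, the existing rate $\log^2 n/(\varepsilon n)$ remains optimal for $1\le\varepsilon\le(2-\rho)\ln n$, for every fixed $\rho\in(0,1)$.

## 1 Introduction

Differential privacy [2] bounds the effect of one record on a release through a budget $\varepsilon$. A curator choosing this budget needs to know how much accuracy each additional unit buys.

We study this question for synthetic data under Wasserstein utility. A mechanism receives $X\in([0,1]^d)^n$ and returns a dataset $Y$. Its error is the distance $W_1(\mu_X,\mu_Y)$ between the two empirical measures. For $d\ge2$, the Private Measure Mechanism (PMM) of He, Vershynin and Zhu [4] has error of order $(\varepsilon n)^{-1/d}$. At constant budgets this matches a lower bound of Boedihardjo, Strohmer and Vershynin [3].

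Zare Moayedi et al. [1] replace $d$ in the exponent by the packing-growth dimension $k$ of the support, and their mechanism does not need to know the support. At fixed budgets and geometry, an unknown $k$-dimensional support with $k>1$ is thus no harder than the cube $[0,1]^k$.

Their upper bound holds for large $\varepsilon$, but their lower bound stops at $\varepsilon=1$. This leaves two questions. Is $(\varepsilon n)^{-1/k}$ still the right rate at large budgets? Does the ambient dimension still affect only the constant? For $k>1$, both answers are negative.

### 1.1 Our Approach

The following heuristic explains the rate. Put $\kappa=k/(k-1)$. Neighboring records are about $n^{-1/k}$ apart, and we aim for error $\tau n^{-1/k}$ with $\tau\ll1$.

Below the spacing of the records, a growth condition says nothing about where a record lies. A typical record must therefore be placed at one of $\tau^{-d}$ positions. The mechanism can also afford to lose $m$ records and invent $m$ others, at a transport cost of about $m^{1-1/k}/n$. This allows $m/n\approx\tau^{\kappa}$.

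To hide a replacement, the mechanism must lose the old record and invent one at the new position. These events have probabilities about $\tau^\kappa$ and $\tau^{\kappa+d}$, which suggests $e^{-\varepsilon}\approx\tau^{d+2\kappa}$. Our mechanism realizes these two probabilities with asymmetric noise. Our lower bound shows that no mechanism does better, by decoding both ends of a replacement from any accurate output.

**Main results (informal).** For real $k$ with $1<k\le d$, define

$$\kappa=\frac{k}{k-1},\qquad D=d+2\kappa,\qquad \varepsilon_\star=\frac D\kappa\ln n=\Big(2+d-\frac dk\Big)\ln n.$$

Consider datasets that occupy at most $A2^{jk}$ cubes at each dyadic level $j$. Up to factors depending only on $k$ and $A$, the minimax error under pure privacy is

$$\Psi=\begin{cases}\min\{1,(d/(\varepsilon n))^{1/k}\}, & 0<\varepsilon<d,\\[1mm] n^{-1/k}e^{-\varepsilon/D}, & d\le\varepsilon\le\varepsilon_\star,\\[1mm] \big(n^{1-d/k}e^{-\varepsilon}\big)^{1/(d+1)}, & \varepsilon\ge\max\{d,\varepsilon_\star\}.\end{cases}\tag{1}$$

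The last two regimes are the subject of this paper, and the first follows from the same arguments. For $\varepsilon\ge d$, an equivalent formula is

$$n\Psi=\min\big\{e^{(\varepsilon_\star-\varepsilon)/D},\ e^{(\varepsilon_\star-\varepsilon)/(d+1)}\big\}.\tag{2}$$

**Our contributions.**

1. For $1<k\le d$, we prove a lower bound $c_k\Psi$ for every pure mechanism. For $\varepsilon\ge d$ it also holds under $(\varepsilon,\frac12)$-privacy (Theorem 3).
2. We give a pure mechanism, *Refined-PMM*, that matches it (Theorem 1). For $\varepsilon\ge1$ it adapts to every real $k\in(1,d]$ with no additive selection penalty (Theorem 2).
3. We separate known from unknown supports (Corollary 1). For example, take a two-dimensional $1$-Lipschitz graph in $[0,1]^3$ and $3\le\varepsilon\le3\ln n$. The minimax error has order $n^{-1/2}e^{-\varepsilon/6}$ if the graph is known, and $n^{-1/2}e^{-\varepsilon/7}$ if it is not.
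4. For $k=1$ and fixed $d\ge2$, we show that the bound of [1] is optimal for $1\le\varepsilon\le(2-\rho)\ln n$, and that the constant $2$ is sharp (Theorem 4).

### 1.2 Related Work

Besides [1], intrinsic-dimension guarantees appear in Donhauser et al. [6] and in He [5], who assumes $\varepsilon\le1$. Feldman et al. [7] obtain instance-optimal bounds up to polylogarithmic factors. The rates in these works depend polynomially on $\varepsilon$. To our knowledge, the middle regime of (1) is new even on the full cube $k=d$, where it reads

$$n^{-1/d}\exp\Big(-\frac{(d-1)\varepsilon}{d(d+1)}\Big).$$

Exponential gains at large budgets are known for staircase noise [8] and for anonymized histograms [9]. Randomized response [10] on a fixed grid gives Wasserstein error $O(e^{-\varepsilon/(d+1)})$, which does not improve with $n$.

**Techniques.** Our mechanism uses the consistency step of [4] and prunes its tree as in [1]. Private adaptive partitions go back at least to [11, 12], and sparse sampling of thresholded noise to [13]. Unequal error probabilities for present and absent items are used in optimized unary encoding [14].

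Our lower bound is a reconstruction argument in the spirit of [15], and it uses the randomly shifted grids of [16]. Ghazi et al. [17] prove privacy lower bounds by decoding a changed record along a tree. This idea underlies the recent tight bounds for continual counting [18, 19]. Harrison and Leeman [19] combine it with a random input, a random change and replication, as we do for Theorem 4. The additional steps needed for (1) are to start the decoder at an intermediate scale, to decode both ends of the replacement, and to locate the new record below the sample spacing.

### 1.3 Organization

Section 2 fixes notation, and Section 3 recalls hierarchical consistency. Section 4 describes the mechanisms. Sections 5 and 6 state the upper and lower bounds, and Section 7 concludes. Complete proofs are in Appendices A–D.

## 2 Preliminaries

**Notation and setup.** Let $\Omega=[0,1]^d$ carry the $\ell_\infty$ norm $\|\cdot\|$, and let $B(z,t)$ be the closed ball of radius $t$. For $X\in\Omega^n$, put $\mu_X=\frac1n\sum_i\delta_{x_i}$. The letter $C$ denotes universal constants, and $c_k,C_k$ denote positive constants depending only on $k$.

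**Wasserstein utility.** The distance $W_1(\mu,\mu')$ is the minimum of $\int\|x-y\|\,d\pi$ over couplings $\pi$. By duality, it depends only on $\mu-\mu'$ and is homogeneous in this difference. Our mechanisms output exactly $n$ points. Our lower bounds allow any probability measure on $\Omega$ as output.

**Differential privacy.** A mechanism $\mathcal M$ on $\Omega^n$ is $(\varepsilon,\delta)$-private if

$$\Pr(\mathcal M(X)\in E)\le e^\varepsilon\Pr(\mathcal M(X')\in E)+\delta$$

for all events $E$ and all $X,X'$ differing in one record. It is $\varepsilon$-private, or pure, if $\delta=0$. We use post-processing, adaptive composition and group privacy in their standard forms.

**Growth condition.** Let $\mathcal Q_j$ be the partition of $\Omega$ into dyadic cubes of side $2^{-j}$, half-open except on the upper faces of $\Omega$. Each cube has $2^d$ children. Write $n_Q$ for the number of records in $Q$ and $n_j=(n_Q)_{Q\in\mathcal Q_j}$. Let $O_j(X)$ be the number of occupied cubes at level $j$. For $A\ge1$, set

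$$\mathcal X_n(k,A)=\{X\in\Omega^n:\ O_j(X)\le A2^{jk}\text{ for all }j\ge0\}.$$

The external packing condition of [1] requires that, for $0<\eta\le1$, the $\eta$-neighborhood of the support contain at most $C_{\rm pack}\eta^{-k}$ points at mutual distance at least $\eta/2$. Applied to centers of occupied cubes, it gives $X\in\mathcal X_n(k,C_{\rm pack})$. Conversely, for $2^{-j-1}<\eta\le2^{-j}$ that neighborhood is covered by $O_j$ cubes of side $6\eta$. So every $X\in\mathcal X_n(k,A)$ satisfies the condition with $C_{\rm pack}=13^dA$. For fixed $d$, the two conditions agree up to their constants.

**Discrete Laplace noise.** The law $\mathrm{LapZ}(\sigma)$ gives $i\in\mathbb Z$ mass proportional to $e^{-|i|/\sigma}$. It satisfies $\mathbb E|\lambda|\le\sigma$, $\mathbb E\lambda^2\le4\sigma^2$, and $\Pr(\lambda\ge t)\le e^{-t/\sigma}$ for $t\ge0$.

**Asymmetric noise.** For $p,q\in(0,\frac12]$, the law $\mathrm{AG}(p,q)$ gives mass proportional to $q^i$ to each integer $i\ge0$, and to $p^{|i|}$ to each $i<0$. Its normalizing sum is at least $1$, so its positive and negative parts satisfy $\mathbb E\zeta_+\le4q$ and $\mathbb E\zeta_-\le4p$.

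## 3 Background on Hierarchical Consistency

PMM turns noisy counts into a dataset by a top-down pass. We use the following version, with the root count fixed at $n$.

The input is a list of nonnegative integer vectors $h_j=(h_Q)_{Q\in\mathcal Q_j}$ for $1\le j\le J$. Set $m_\Omega=n$. Given $m_Q$, start from the values of $h$ on the children of $Q$. Adjust them to nonnegative integers with sum $m_Q$, using only increases or only decreases. These integers are the values of $m$ on the children. Finally, output $m_Q$ copies of the center of each $Q\in\mathcal Q_J$. Call the result $\mathrm{Cons}(h_1,\dots,h_J)$.

**Lemma 1 (Consistency).** *Let $Y=\mathrm{Cons}(h_1,\dots,h_J)$. For every $Z\in\Omega^n$ with count vectors $z_j$,*

$$nW_1(\mu_Y,\mu_Z)\le n2^{-J}+4\sum_{j=1}^J2^{-j}\|h_j-z_j\|_1 .$$

The proof is in Appendix A.1. Because the bound is deterministic, different levels can take their counts from different private releases.

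## 4 Algorithms

### 4.1 Fixed-Parameter Refined-PMM

Set

$$\varepsilon_{\rm tree}=\tfrac12\min\{\varepsilon,d\},\qquad\varepsilon_{\rm fine}=(\varepsilon-d)_+,\qquad\gamma=\max\{1,d/\varepsilon\}.$$

Spending a budget of order $d$ on the tree changes (2) only by a constant factor.

A parameter $\theta$ consists of a mode (*coarse*, *histogram* or *response*) and integers $0\le u\le r\le\log_2n$ and $0\le b\le2\varepsilon/d$. It determines

$$w_j=\begin{cases}(1+u-j)^2,&1\le j\le u,\\(1+r-j)^2,&u<j\le r,\end{cases}\qquad \sigma_j=\frac{8w_j}{\varepsilon_{\rm tree}},\qquad p=\big(2^{bd}e^{-\varepsilon_{\rm fine}}\big)^{1/2},\qquad q=2^{-bd}p.$$

Histogram mode is allowed only if $p\le\frac12$. In the other two modes we take $u=r$. Let $\Theta$ be the finite set of allowed parameters.

**Algorithm 1: Refined-PMM.**

1. *Tree.* The root is active. For $j=1,\dots,r$ and each child $Q$ of an active cube of level $j-1$, draw an independent $\lambda_Q\sim\mathrm{LapZ}(\sigma_j)$. Declare $Q$ active if $n_Q+\lambda_Q\ge2d\sigma_j$. Put $\hat n_Q=n_Q+\lambda_Q$ for these active cubes, and $\hat n_Q=0$ for all other cubes of level $j$.
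2. *Coarse mode.* Output $\mathrm{Cons}(\hat n_1,\dots,\hat n_r)$ and stop.
3. *Grid (other modes).* Divide every active cube, at every level, into $2^{bd}$ equal subcubes. Let $\Gamma$ be the set of their centers. For each record, take the deepest active cube containing it, and round the record to the center of its subcube there. Call the rounded dataset $Z$.
4. *Histogram mode.* Let $c_y$ be the multiplicity of $y\in\Gamma$ in $Z$. Put $\tilde c_y=(c_y+\zeta_y)_+$, with independent $\zeta_y\sim\mathrm{AG}(p,q)$. For $j\le u$ let $h_j=\hat n_j$. For $u<j\le r+b$ and $Q\in\mathcal Q_j$ let $h_Q=\sum_{y\in\Gamma\cap Q}\tilde c_y$. Output $\mathrm{Cons}(h_1,\dots,h_{r+b})$.
5. *Response mode.* Independently keep each record of $Z$ with probability $e^{\varepsilon_{\rm fine}}/(e^{\varepsilon_{\rm fine}}+|\Gamma|-1)$, and otherwise replace it by a uniformly chosen other point of $\Gamma$. Output the result.

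The tree budget is concentrated near two depths. Depth $r$ locates the support at the sample spacing. Depth $u$ lets the consistency pass repair lost and invented records locally.

### 4.2 Adaptive Refined-PMM

For a nonnegative profile $O=(O_j)$, define

$$H_r=\gamma\sum_{j=1}^r(1+r-j)^22^{-j}O_j,\qquad F_r=n2^{-r}+H_r,\qquad S_r=\sum_{j=0}^rO_j,$$

and the score

$$B_\theta(O)=\begin{cases}F_r,&\text{coarse},\\2^{-b}F_r+H_u+2^{-u}p\,(n+S_r),&\text{histogram},\\2^{-b}F_r+np^2S_r,&\text{response}.\end{cases}$$

As in [1], we select a parameter using an occupancy-dependent error bound. Here we privatize the profile itself, so that selection costs only a constant factor.

**Algorithm 2: Adaptive Refined-PMM** (for $\varepsilon\ge1$).

1. Put $\tilde O_0=1$. For $1\le j\le\log_2n$, put $\tilde O_j=(O_j(X)+\lambda_j)_++2^j$, with independent $\lambda_j\sim\mathrm{LapZ}(4j^2)$.
2. Choose $\hat\theta\in\Theta$ minimizing $B_\theta(\tilde O)$.
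3. Run Algorithm 1 with $\hat\theta$ and fresh randomness.

## 5 Theoretical Guarantees

### 5.1 Fixed-Parameter Refined-PMM

**Theorem 1 (Upper bound at every budget).** *Let $1<k\le d$, $n\ge1$ and $\varepsilon>0$. There is a $\theta\in\Theta$, depending only on $n,\varepsilon,d,k$, for which Algorithm 1 is $\varepsilon$-private on $\Omega^n$ and*

$$\mathbb EW_1(\mu_X,\mu_Y)\le C_kA\Psi\qquad\text{for all }A\ge1\text{ and }X\in\mathcal X_n(k,A).$$

*Proof sketch.* The error is at most $CB_\theta(O(X))/n$. In the middle regime, take $\tau=e^{-\varepsilon_{\rm fine}/D}$ and choose $2^{rk}\approx n$, $2^{-b}\approx\tau$ and $2^{uk}\approx n\tau^\kappa$. Each term of the histogram score is then at most of order $\tau n^{1-1/k}$. The other two modes give the other two regimes. See Appendix A. ∎

### 5.2 Adaptive Refined-PMM

**Theorem 2 (Adaptation).** *Let $\varepsilon\ge1$. Algorithm 2 is $\varepsilon$-private on $\Omega^n$. For all $k\in(1,d]$, $A\ge1$ and $X\in\mathcal X_n(k,A)$, its expected error is at most $C_kA\Psi$.*

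*Proof sketch.* Up to random factors with bounded second moments, $\tilde O_j$ lies between $O_j(X)$ and $A2^{jk}$ for all $j$. The score is monotone and affine in the profile. See Appendix B. ∎

### 5.3 Runtime

Empty cubes and empty grid points need not be enumerated [13]. One draws the binomial number of them that pass the threshold or receive positive noise, and then draws their positions and conditional noise values.

By Lemma 2 below, the expected number of active cubes is at most $2n(1+\log_2n)$. Since $q2^{bd}=p\le\frac12$ in histogram mode, the expected number of invented grid points is at most twice as large. The consistency pass has at most $n$ nonzero counts on each of at most $\log_2n+2\varepsilon/d$ levels. With unit-cost arithmetic and sampling, both algorithms therefore run in expected time $n\cdot\mathrm{poly}(d,\varepsilon,\log n)$.

## 6 Lower Bound and Sharpness

**Theorem 3 (Lower bound at every budget).** *Let $1<k\le d$ and $n\ge1$. Suppose that either*

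*(a) $\varepsilon\ge d$ and $\mathcal M$ is $(\varepsilon,\frac12)$-private, or*

*(b) $0<\varepsilon<d$ and $\mathcal M$ is $\varepsilon$-private.*

*Then*

$$\sup_{X\in\mathcal X_n(k,1)}\mathbb EW_1(\mu_X,\mathcal M(X))\ge c_k\Psi .$$

*Proof sketch.* Put the records in randomly chosen small boxes along a $k$-dimensional set, and move one record to a random unused box. Suppose the error is $\alpha$. Subtract the old dataset from the output, and follow the largest and smallest discrepancies down a shifted grid.

Starting from $m\approx\max\{1,n\alpha\}^\kappa$ cells yields two lists of length $m$. With good probability, one list contains the removed record and the other locates the inserted record to within $O(\alpha)$. Lists chosen without seeing the replacement do this with probability at most $(m/n)^2(C\alpha n^{1/k})^d$. Privacy bounds the ratio of the two probabilities. See Appendix C. ∎

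The ambient dimension already matters for Lipschitz graphs, each of which is isometric to $[0,1]^k$.

**Corollary 1 (Price of an unknown support).** *Fix integers $2\le k<d$, and let $d\le\varepsilon\le(k+1)\ln n$. Consider data on the graph of a $1$-Lipschitz map $f:[0,1]^k\to[0,1]^{d-k}$. Up to factors depending on $d$ and $k$, the minimax error of $\varepsilon$-private mechanisms is*

$$n^{-1/k}e^{-\varepsilon/(k+2\kappa)}\ \text{ if }f\text{ is known},\qquad n^{-1/k}e^{-\varepsilon/(d+2\kappa)}\ \text{ if }f\text{ is unknown}.$$

When $\varepsilon$ is proportional to $\log n$, the two rates differ by a power of $n$. The proof is in Appendix C.5.

As $k$ decreases to $1$, the exponent $1/D$ tends to zero and $\varepsilon_\star$ tends to $2\ln n$. The next theorem describes the endpoint.

**Theorem 4 (Dimension one).** *Fix $d\ge2$, $A\ge1$ and $\rho\in(0,1)$. Let $R$ be the minimax error of $\varepsilon$-private mechanisms over $\mathcal X_n(1,A)$. For all sufficiently large $n$, with constants depending on $d,A,\rho$,*

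$$R\asymp\frac{\log^2n}{\varepsilon n}\quad\text{if }1\le\varepsilon\le(2-\rho)\ln n,\qquad\quad R\lesssim\frac{\log^3n}{n^{1+\rho/(d+1)}}\quad\text{if }\varepsilon\ge(2+\rho)\ln n .$$

*Proof sketch.* On a planar Cantor set, error $\alpha$ causes only $O(n\alpha+1)$ wrong turns on the path to a changed record. Privacy forces $\Omega(\log n)$ wrong turns below the threshold. Replicating records gives the further factor $\log n/\varepsilon$. See Appendix D. ∎

## 7 Conclusion

For $k>1$ and fixed geometry, the rate $(\varepsilon n)^{-1/k}$ has the right order until the budget is comparable to the ambient dimension. Beyond that point it can be improved exponentially, and (1) gives the limit of the improvement. In the middle regime, halving the rate costs an additional budget of $(d+2\kappa)\ln2$, so a low intrinsic dimension does not remove the cost of a large $d$.

**Limitations.** The constants are not optimized, and we make no claim about performance at moderate budgets. We do not determine the sharp dependence on $A$. The constants are independent of $d$ under the dyadic growth condition, but converting from packing numbers can introduce such a dependence. The exponent $D$ is proved for replacement adjacency. We leave open the rates for smoother manifolds, for $d=1$, and for $k=1$ near $\varepsilon=2\ln n$.

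## Appendix A. Refined-PMM under the Growth Condition

### A.1 Tools

*Proof of Lemma 1.* Let $m_j$ be the level-$j$ count vector of $Y$, and let $e_j=\|m_j-z_j\|_1$, so that $e_0=0$. All adjustments within one parent have the same sign. Therefore

$$\|m_j-h_j\|_1=\sum_{Q\in\mathcal Q_{j-1}}\Big|m_Q-\sum_{Q'\text{ child of }Q}h_{Q'}\Big|\le e_{j-1}+\|h_j-z_j\|_1 .$$

The triangle inequality and induction give $e_j\le2\sum_{i\le j}\|h_i-z_i\|_1$.

Match as many points of $Y$ and $Z$ as possible within cubes of level $J$, then within cubes of level $J-1$, and so on. After level $j$, exactly $e_j/2$ points of $Y$ are unmatched. The total cost is thus at most $n2^{-J}+\sum_{j=1}^J2^{-(j-1)}e_j/2$. Substituting the bound on $e_j$ and exchanging the sums proves the lemma. ∎

Write $O_j=O_j(X)$. Let $\mathcal T_j$ be the set of active cubes of level $j$. Let $L_j$ count the records whose cube is active at level $j-1$ but not at level $j$. Note that

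$$d\sigma_j=16\gamma w_j,\qquad w_j\le(1+r-j)^2.\tag{3}$$

**Lemma 2 (The private tree).** *For $1\le j\le r$,*

$$\mathbb E|\mathcal T_j|\le2O_j,\qquad\mathbb EL_j\le3d\sigma_jO_j,\qquad\mathbb E\|\hat n_j-n_j\|_1\le7d\sum_{i\le j}\sigma_iO_i .$$

*Proof.* An empty child of an active cube becomes active with probability at most $e^{-2d}$, and $2^de^{-2d}\le\frac12$. Hence $\mathbb E|\mathcal T_j|\le O_j+\frac12\mathbb E|\mathcal T_{j-1}|$. The first bound follows by induction, since $O_j$ is nondecreasing.

A tested cube that is rejected has $n_Q<2d\sigma_j+|\lambda_Q|$. Summing over occupied cubes gives the second bound.

For the third bound, the inactive cubes of level $j$ contribute exactly $\sum_{i\le j}L_i$. The occupied active cubes contribute at most $\sigma_jO_j$ in expectation. The tail bound gives $\mathbb E[\lambda_Q\mathbf 1\{\lambda_Q\ge2d\sigma_j\}]\le3d\sigma_je^{-2d}$. So the empty active cubes contribute at most

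$$2^d\,\mathbb E|\mathcal T_{j-1}|\cdot3d\sigma_je^{-2d}\le3d\sigma_jO_j$$

in expectation. Adding the three contributions finishes the proof. ∎

### A.2 Privacy and accuracy

**Proposition 1 (Profile bound).** *For every $\theta\in\Theta$, Algorithm 1 is $(\varepsilon_{\rm tree}+\varepsilon_{\rm fine})$-private. For every $X\in\Omega^n$,*

$$n\,\mathbb EW_1(\mu_X,\mu_Y)\le CB_\theta(O(X)).$$

*Proof. Privacy.* Step 1 is a post-processing of the noisy counts of all cubes of levels $1,\dots,r$. A replacement changes each $n_j$ by at most $2$ in $\ell_1$. Since $\sum_j1/w_j\le\pi^2/3<4$, this step costs $2\sum_j1/\sigma_j\le\varepsilon_{\rm tree}$.

Given the tree, rounding is a fixed map applied to each record. A replacement therefore changes at most one record of $Z$. It either leaves $c$ unchanged, or raises one entry by $1$ and lowers another by $1$. For $\zeta\sim\mathrm{AG}(p,q)$ and every integer $i$,

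$$\Pr(\zeta=i-1)\le q^{-1}\Pr(\zeta=i),\qquad\Pr(\zeta=i+1)\le p^{-1}\Pr(\zeta=i).$$

The likelihood ratio of $c+\zeta$ is thus at most $1/(pq)=e^{\varepsilon_{\rm fine}}$. Response mode has the same bound by its definition. Composition proves the privacy claim.

*Coarse mode.* Apply Lemma 1 with $Z=X$, and then Lemma 2 and (3). This gives $n\,\mathbb EW_1\le n2^{-r}+Cd\sum_{j\le r}2^{-j}\sigma_jO_j\le CF_r$.

*Rounding.* A record whose deepest active cube has level $j$ moves by at most $2^{-j-b}$. Therefore

$$n\,\mathbb EW_1(\mu_X,\mu_Z)\le2^{-b}\Big(n2^{-r}+\sum_{j=1}^r2^{1-j}\,\mathbb EL_j\Big)\le C2^{-b}F_r.\tag{4}$$

Lemma 2 also gives $\mathbb E|\Gamma|\le2\cdot2^{bd}S_r$.

*Histogram mode.* Let $z_j$ be the count vectors of $Z$. A record in an active cube stays in that cube after rounding. Hence $\|z_j-n_j\|_1\le2\sum_{i\le j}L_i$ for $j\le r$. By Lemma 2 and the choice of $w_j$ for $j\le u$,

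$$\sum_{j\le u}2^{-j}\,\mathbb E\|h_j-z_j\|_1\le Cd\sum_{j\le u}2^{-j}\sigma_jO_j\le CH_u .$$

For $j>u$, aggregation gives $\|h_j-z_j\|_1\le\|\tilde c-c\|_1$. Negative noise causes no error at an empty grid point, and at most $n$ grid points are occupied. Thus

$$\mathbb E\|\tilde c-c\|_1\le4pn+4q\,\mathbb E|\Gamma|\le8p(n+S_r).$$

Lemma 1 with $J=r+b$, together with (4), gives the histogram score.

*Response mode.* Given the tree, each record changes with probability at most $|\Gamma|e^{-\varepsilon_{\rm fine}}$, and it moves by at most $1$. So $n\,\mathbb EW_1(\mu_Z,\mu_Y)\le2np^2S_r$. Adding (4) gives the response score. ∎

### A.3 Optimizing the parameters

Let $P=(2^{jk})_{j\ge0}$. Every score is affine in the profile, with nonnegative coefficients. Consequently,

$$O\le aO'\text{ entrywise and }a\ge1\quad\Longrightarrow\quad B_\theta(O)\le aB_\theta(O').\tag{5}$$

Theorem 1 now follows from Proposition 1 and the next lemma.

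**Lemma 3.** *For $1<k\le d$, we have $\min_{\theta\in\Theta}B_\theta(P)\le C_kn\Psi$.*

*Proof.* For the profile $P$, summing the series gives $H_r\le C_k\gamma2^{r(k-1)}$ and $S_r\le2\cdot2^{rk}$.

Suppose first that $\varepsilon<d$, and use coarse mode. If $n<\gamma$, take $r=0$, which has score $n$. Otherwise take $r=\lfloor k^{-1}\log_2(n/\gamma)\rfloor$, which has score at most $C_kn(\gamma/n)^{1/k}$.

Now suppose that $\varepsilon\ge d$, so $\gamma=1$. Take $r=\lfloor k^{-1}\log_2n\rfloor$. Then $F_r\le C_kn^{1/\kappa}$ and $S_r\le2n$. Put

$$\tau=\begin{cases}e^{-\varepsilon_{\rm fine}/D},&\varepsilon\le\varepsilon_\star,\\\big(n^{1+1/k}e^{-\varepsilon_{\rm fine}}\big)^{1/(d+1)},&\varepsilon>\varepsilon_\star.\end{cases}$$

Since $\varepsilon_{\rm fine}=\varepsilon-d$, both cases satisfy $\tau n^{1/\kappa}\le e\,n\Psi$. It suffices to find a score at most $C_k\tau n^{1/\kappa}$.

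If $\tau>\frac12$, coarse mode does this. Otherwise take $b=\lfloor\log_2(1/\tau)\rfloor$, which is at most $2\varepsilon/d$. Then $2^{-b}F_r\le C_k\tau n^{1/\kappa}$ and $p^2\le\tau^{-d}e^{-\varepsilon_{\rm fine}}$.

*Case $\varepsilon\le\varepsilon_\star$.* Here $p\le\tau^\kappa\le\frac12$, so histogram mode is allowed. The number $m=n\tau^\kappa$ lies in $[1,n]$, because $\varepsilon_{\rm fine}\le(D/\kappa)\ln n$. Take $u=\lfloor k^{-1}\log_2m\rfloor\le r$. Then

$$H_u+2^{-u}p(n+S_r)\le C_km^{1/\kappa}=C_k\tau n^{1/\kappa}.$$

*Case $\varepsilon>\varepsilon_\star$.* Use response mode. Its remaining term satisfies

$$np^2S_r\le2n^2\tau^{-d}e^{-\varepsilon_{\rm fine}}=2\tau n^{1/\kappa}.\qquad∎$$

## Appendix B. Private Parameter Selection

*Proof of Theorem 2.* A replacement changes each $O_j$ by at most $1$. Releasing $\tilde O$ therefore costs $\sum_j1/(4j^2)<\frac12\le\varepsilon_{\rm tree}$. The total cost is at most $2\varepsilon_{\rm tree}+\varepsilon_{\rm fine}=\varepsilon$.

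Let $\Xi=\sum_j2^{-j}|\lambda_j|$. Minkowski's inequality gives $\mathbb E\Xi^2\le C$. Since $|\lambda_j|\le2^j\Xi$ and $\tilde O_j\ge2^j$,

$$O_j(X)\le(1+\Xi)\tilde O_j,\qquad\tilde O_j\le A(2+\Xi)2^{jk}.$$

By (5) and the choice of $\hat\theta$,

$$B_{\hat\theta}(O(X))\le(1+\Xi)\min_\theta B_\theta(\tilde O)\le A(2+\Xi)^2\min_\theta B_\theta(P).$$

Apply Proposition 1 conditionally on $\hat\theta$, take expectations, and use Lemma 3. ∎

## Appendix C. Main Lower Bound

The letters $r$, $u$ and $m$ are defined afresh in this appendix.

### C.1 Construction of the hard family

Let $\ell=\lceil k\rceil\le d$. We choose nested families $\mathcal C_j$ of level-$j$ dyadic cubes in $[0,1]^\ell$, starting from the whole cube. Each member of $\mathcal C_j$ keeps exactly $2^{\lfloor(j+1)k\rfloor-\lfloor jk\rfloor}\le2^\ell$ children, including the one at its lower corner. Thus $|\mathcal C_j|=2^{\lfloor jk\rfloor}$.

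Let $r$ be the least integer with $r\ge9$ and $N:=|\mathcal C_r|\ge2n$. Put $s=2^{-r}$. Then

$$2n\le N\le C_kn,\qquad2^{-9}n^{-1/k}\le s\le n^{-1/k}.\tag{6}$$

A *site* is a box $(v,0)+[0,s/2)^d$, where $v$ is the lower corner of a member of $\mathcal C_r$. A dataset is *hard* if its $n$ records lie in $n$ distinct sites. A *column of level $j$* is a set $(v+[0,2^{-j})^\ell)\times\mathbb R^{d-\ell}$ with $v\in\mathbb R^\ell$.

**Lemma 4 (Structure of the hard family).**

*(i) A dataset formed from points of one hard dataset and the origin, with any multiplicities, satisfies $O_j\le2^{jk}$ for all $j$.*

*(ii) A column of level $j\le r$ meets at most $2^{\ell+1}N2^{-jk}$ sites. A column of level $r+1$ meets at most one.*

*(iii) If $k<d$ is an integer, every hard dataset lies on the graph of a $1$-Lipschitz map $[0,1]^k\to[0,1]^{d-k}$.*

*Proof.* For (i), we have $O_j\le|\mathcal C_j|$ when $j\le r$, and $O_j\le n+1\le N\le2^{jk}$ when $j>r$.

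For (ii), the base of a level-$j$ column meets at most $2^\ell$ members of $\mathcal C_j$. Each of them accounts for $N2^{-\lfloor jk\rfloor}$ sites. Points in distinct sites differ by more than $s/2$ in one of the first $\ell$ coordinates, which gives the second claim.

For (iii), such points differ by less than $s/2$ in each remaining coordinate. Each remaining coordinate is therefore a $1$-Lipschitz function of the first $k$ on the dataset. Extend it by McShane's theorem and truncate it to $[0,1]$. ∎

### C.2 Two experiments

Choose an ordered list of $n+1$ distinct sites uniformly at random, and choose one uniform point in each. The first $n$ points form $X$, and the last is $x^+$. Let $x^-$ be a uniformly chosen record of $X$. Let $X'$ be $X$ with $x^-$ replaced by $x^+$. Both datasets are hard, and $(X,X',x^-,x^+)$ has the same law as $(X',X,x^+,x^-)$. Let $U$ be independent and uniform on $[0,1)^\ell$.

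Under $\mathbb P_0$, draw the output $\mu$ from $\mathcal M(X)$. Under $\mathbb P_1$, draw it from $\mathcal M(X')$. The construction and its symmetry give two facts.

- **(F0)** Under $\mathbb P_0$, given $(X,\mu,U)$, the point $x^-$ is a uniform record of $X$. Independently, $x^+$ is uniform on the union of the sites unused by $X$.
- **(F1)** Under $\mathbb P_1$, given $(X',\mu,U)$, the point $x^+$ is a uniform record of $X'$. Independently, $x^-$ is uniform on the union of the sites unused by $X'$.

If $\mathcal M$ is $(\varepsilon,\frac12)$-private, conditioning on $(X,X',U)$ shows that every event $E$ satisfies

$$\mathbb P_1(E)\le e^\varepsilon\,\mathbb P_0(E)+\tfrac12.\tag{7}$$

### C.3 Decoding a replacement

Let $\alpha>0$ be any upper bound on the expected error of $\mathcal M$ over hard datasets. Let $\mathcal G_j$ be the partition of $\mathbb R^d$ into the level-$j$ columns with $v\in U+2^{-j}\mathbb Z^\ell$. These partitions are nested. For fixed points $x,y$,

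$$\Pr_U(\mathcal G_j\text{ separates }x\text{ and }y)\le\ell2^j\|x-y\|.\tag{8}$$

Fix a level $u$ with $9\le u\le r$, and put $t=128\alpha$. Let $m$ be the number of columns in $\mathcal G_u$ that meet a site. Then $m\le2^\ell2^{uk}$.

The decoder sees $(X,\mu,U)$ and forms the signed measure $\xi=n(\mu-\mu_X)$. From each of these $m$ columns it makes two descents to level $r+1$, breaking ties by a fixed rule. The first always moves to the child with the largest $\xi$-measure, and ends in a column $G^+$. The second always moves to the child with the smallest $\xi$-measure, and ends in a column $G^-$.

Let $K^-$ be the union of the $m$ columns $G^-$. Let $K^+$ be the union of the $m$ sets

$$\big\{z:\ \mu(G^+\cap B(z,t))>\tfrac12\mu(G^+)\big\}.\tag{9}$$

If $n\alpha\le2^{-14}$, let $E_0$ be the event $W_1(\mu,\mu_X)\ge2^{-10}/n$. Otherwise let $E_0$ be the sure event. Define

$$E=E_0\cap\{x^-\in K^-\}\cap\{x^+\in K^+\}.$$

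**Lemma 5 (Chance success).** *We have*

$$\mathbb P_0(E)\le C_k\min\{1,n\alpha\}\,\frac{2^{2uk}}{n^2}\big(2^{18}\alpha n^{1/k}\big)^d .$$

*Proof.* Condition on $(X,\mu,U)$, which determines $E_0$ and $K^\pm$. By Lemma 4(ii), $K^-$ contains at most $m$ records of $X$.

If two points belong to the same set (9), their balls intersect. That set therefore has diameter at most $2t$ and volume at most $(2t)^d$. The unused sites have total volume at least $n(s/2)^d$. By (F0) and (6), the conditional probability that $x^-\in K^-$ and $x^+\in K^+$ is at most

$$\frac mn\cdot\frac{m(2t)^d}{n(s/2)^d}\le\frac{m^2}{n^2}\big(2^{18}\alpha n^{1/k}\big)^d .$$

Finally, $\mathbb P_0(E_0)\le2^{14}\min\{1,n\alpha\}$. This follows from Markov's inequality when $n\alpha\le2^{-14}$, and is trivial otherwise. ∎

**Lemma 6 (Successful decoding).** *There is a constant $a_k>0$ such that $\mathbb P_1(E)\ge\frac34$ whenever*

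$$n\alpha2^{-u(k-1)}\le a_k\qquad\text{and}\qquad\alpha\le a_ks.$$

*Proof.* Work under $\mathbb P_1$. Put $\nu=n(\mu-\mu_{X'})$, so that

$$\xi=\nu+\delta_{x^+}-\delta_{x^-}.$$

Let $\pi$ be an optimal coupling of $\mu_{X'}$ and $\mu$, chosen as a function of $(X',\mu)$. We exclude four events, each of probability at most $1/16$.

*Step 1: the two records are far apart.* Suppose the first $\ell$ coordinates of $x^+$ and $x^-$ all differ by less than $2^{-9}$. Then $x^-$ lies in the level-$8$ column centered at $x^+$. At least $N/2$ sites are unused. By (F1) and Lemma 4(ii), this event has probability at most $2^{\ell+2-8k}\le1/16$.

Outside it, $\|x^+-x^-\|\ge2^{-9}$, and no column of level at least $u$ contains both points.

*Step 2: both descents are correct.* Call $G\in\mathcal G_j$ *noisy* if the sum of $|\nu(G')|$ over its children $G'$ is at least $\frac12$. The sum of $|\nu(G')|$ over all of $\mathcal G_{j+1}$ is at most $2n$ times the $\pi$-mass of the pairs that $\mathcal G_{j+1}$ separates. By (8), the expected number of noisy columns of level $j$ is at most $8\ell2^jn\alpha$.

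The noisy columns are determined by $(X',\mu,U)$. By (F1), (6) and Lemma 4(ii), a given column of level $j\le r$ contains $x^+$ or $x^-$ with conditional probability at most $C_k2^{-jk}$. Hence the probability that either point lies in a noisy column of some level $u\le j\le r$ is at most

$$C_kn\alpha\sum_{j\ge u}2^{-j(k-1)}\le C_k'\,n\alpha2^{-u(k-1)}\le\tfrac1{16},$$

provided $a_k$ is small enough. This is where $k>1$ is used.

Consider a column that is not noisy and contains $x^+$ but not $x^-$. Its child containing $x^+$ has $\xi$-measure above $\frac12$, and all its other children have $\xi$-measure below $\frac12$. So, outside the excluded events, the first descent from the level-$u$ column of $x^+$ ends in the column $G^+\in\mathcal G_{r+1}$ containing $x^+$. The same argument with signs reversed gives $x^-\in K^-$.

By Lemma 4(ii), $G^+$ contains exactly one record of $X'$. Its parent is not noisy, so $n\mu(G^+)<\frac32$.

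*Step 3: the new record is located.* Let $\omega$ be the fraction of the mass at $x^+$ that $\pi$ moves farther than $t$ or out of its column in $\mathcal G_{r+1}$. Average over $x^+$ using (F1), and over $U$ using (8). For small enough $a_k$,

$$\mathbb E\omega\le\frac\alpha t+\frac{2\ell\alpha}s\le\frac1{64}.$$

Thus $\omega<\frac14$ except with probability $1/16$. Outside the excluded events,

$$n\mu(G^+\cap B(x^+,t))>\tfrac34>\tfrac12n\mu(G^+),$$

so $x^+\in K^+$.

*Step 4: the event $E_0$.* This step is needed only when $n\alpha\le2^{-14}$. By Markov's inequality, $W_1(\mu,\mu_{X'})<2^{-10}/n$ except with probability $1/16$. By Step 1, $W_1(\mu_X,\mu_{X'})=\|x^+-x^-\|/n\ge2^{-9}/n$. The triangle inequality gives $E_0$. ∎

### C.4 Proof of the lower bound

*Proof of Theorem 3(a).* We show that $\alpha\ge c_k\Psi$. This suffices by Lemma 4(i).

By (2), $\Psi\le n^{-1/k}$. We may therefore assume that $\alpha\le2^{-9}a_kn^{-1/k}$. Then (6) gives $\alpha\le a_ks$ and $n\alpha2^{-r(k-1)}\le a_k$.

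Let $u$ be the least integer with $u\ge9$ and $n\alpha2^{-u(k-1)}\le a_k$. Then $u\le r$. Writing $\beta=n\alpha$, minimality gives $2^{uk}\le C_k\max\{1,\beta\}^\kappa$. Also, $n^{-2}(\alpha n^{1/k})^d=\beta^de^{-\varepsilon_\star}$. Lemmas 5 and 6 and inequality (7) now yield

$$\frac14\le C_k\,2^{18d}\,e^{\varepsilon-\varepsilon_\star}\,\beta^d\min\{1,\beta\}\max\{1,\beta\}^{2\kappa}.$$

If $\beta\ge1$, the power of $\beta$ on the right is $D$, and so $\beta\ge c_ke^{(\varepsilon_\star-\varepsilon)/D}$. If $\beta<1$, the power is $d+1$, and so $\beta\ge c_ke^{(\varepsilon_\star-\varepsilon)/(d+1)}$. Both powers exceed $d$, so the constant left after taking the root does not depend on $d$. Formula (2) completes the proof. ∎

For smaller budgets we use a standard reduction.

**Lemma 7 (Replication).** *Let $\mathcal M$ be $\varepsilon$-private on $\Omega^n$, let $1\le g\le n$ be an integer, and put $n'=\lfloor n/g\rfloor$. For $X\in\Omega^{n'}$, form $X^{(g)}\in\Omega^n$ by repeating each record $g$ times and padding with the origin. There is a $g\varepsilon$-private mechanism whose expected error at each $X$ is at most $4$ times that of $\mathcal M$ at $X^{(g)}$.*

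*Proof.* We have $\mu_{X^{(g)}}=a\mu_X+(1-a)\delta_0$, where $a=gn'/n\ge\frac12$. Draw $\mu$ from $\mathcal M(X^{(g)})$. Return a probability measure $\hat\mu$ minimizing $W_1(\mu,a\hat\mu+(1-a)\delta_0)$. Group privacy gives the privacy claim. Duality and the triangle inequality give $aW_1(\hat\mu,\mu_X)\le2W_1(\mu,\mu_{X^{(g)}})$. ∎

*Proof of Theorem 3(b).* Take $g=\min\{n,\lceil d/\varepsilon\rceil\}$. Then $g\varepsilon\le2d$ and $n'\le\max\{1,\varepsilon n/d\}$.

At sample size $n'$ and budget $2d$, the rate given by (2) is at least $e^{-2}(n')^{-1/k}$. By the proof of part (a), the mechanism of Lemma 7 has error at least $c_k(n')^{-1/k}$ on some hard dataset $X$ of size $n'$. Lemma 4(i) gives $X^{(g)}\in\mathcal X_n(k,1)$. The error of $\mathcal M$ at $X^{(g)}$ is at least a quarter of this bound. ∎

### C.5 Known and unknown graphs

*Proof of Corollary 1.* Over a dyadic cube of side $2^{-j}$ in $[0,1]^k$, each coordinate of $f$ meets at most two dyadic intervals of length $2^{-j}$. Data on any such graph therefore belong to $\mathcal X_n(k,2^{d-k})$. Also, $(k+1)\ln n\le\varepsilon_\star$. Theorem 1 gives the upper bound for unknown $f$. The proof of Theorem 3(a) uses only hard datasets, so Lemma 4(iii) gives the matching lower bound.

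If $f$ is known, the lift $v\mapsto(v,f(v))$ is an isometry onto the graph. Projection onto the first $k$ coordinates is $1$-Lipschitz and inverts it. Composing a mechanism with these maps, in either direction, shows that the minimax error equals that on $[0,1]^k$. Every dataset in $[0,1]^k$ satisfies the growth condition with $A=1$. Theorems 1 and 3 with $d=k$, for which $\varepsilon_\star=(k+1)\ln n$, finish the proof. ∎

## Appendix D. Dimension One

We prove Theorem 4. Throughout, $n$ is sufficiently large.

### D.1 Upper bounds

Under their packing condition with $k=1$, and for $\varepsilon n\ge2$, Zare Moayedi et al. [1, Theorem 1] give an $\varepsilon$-private mechanism with expected error $O(d^2\log^2(\varepsilon n)/(\varepsilon n))$. The constant depends only on $C_{\rm pack}$. By Section 2, this applies to $\mathcal X_n(1,A)$ and proves the first upper bound.

For the second, it suffices to treat $\varepsilon=(2+\rho)\ln n\ge d$. Use response mode with

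$$r=\lfloor\log_2n\rfloor,\qquad b=\Big\lfloor\frac{\rho\log_2n}{d+1}\Big\rfloor.$$

Then $F_r\le CA\log^3n$ and $np^2S_r\le2Ae^d2^{bd}n^{-\rho}$. Proposition 1 gives the claim.

### D.2 Lower bound

We first show that $R\ge c_\rho\ln n/n$ whenever $\varepsilon\le(2-\rho)\ln n$.

*The hard family.* Let $\Lambda$ be the least integer with $N=4^\Lambda\ge2n$, so that $N<8n$. The sites are now the $N$ points

$$\Big(\sum_{i=1}^\Lambda a_i4^{-i},\,0,\dots,0\Big),\qquad a_i\in\{0,1\}^2 .$$

Every dataset on these points has $O_j\le4^{\lfloor j/2\rfloor}\le2^j$, and the origin is a site. Prefixes of $(a_i)$ arrange the sites in a $4$-ary tree of depth $\Lambda$.

Let $\alpha$ bound the expected error of an $\varepsilon$-private mechanism on these datasets. Move its output mass to the nearest sites, which at most doubles the error. Run the two experiments of Appendix C.2 with these sites, and define $\xi$ and $\nu$ as before.

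Two sites whose digits first differ at index $i$ are at distance at least $\frac234^{-i}$. They lie in different nodes exactly at the depths $j\ge i$, and $2\sum_{j\ge i}4^{-j}\le\frac834^{-i}$. Integrating over an optimal coupling gives

$$\mathbb E_1\sum_{j=1}^\Lambda4^{-j}\sum_{G\text{ of depth }j}|\nu(G)|\le8n\alpha.\tag{10}$$

*Wrong turns.* Define noisy nodes as in Lemma 6. By (F1), a given node of depth $j$ contains $x^+$ with conditional probability at most $8\cdot4^{-j}$, and the same holds for $x^-$. By (10), each point has at most $512n\alpha$ noisy ancestors in expectation. The expected number of their common ancestors is at most $\sum_{j\ge0}2\cdot4^{-j}<3$.

At every other ancestor, the path to $x^+$ takes the child with the largest $\xi$-measure, and the path to $x^-$ takes the child with the smallest.

Put $M=\lceil8(512n\alpha+3)\rceil$. Let $K^+$ be the set of leaves whose paths depart from the largest-child rule at most $M$ times, with ties broken in a fixed way. Define $K^-$ likewise from the smallest-child rule. By Markov's inequality,

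$$\mathbb P_1(x^+\in K^+,\ x^-\in K^-)\ge\tfrac34.$$

*Counting.* Take $z=\rho/12$ and note that $\Lambda\le\ln n$. Each list has size

$$V=\sum_{i\le M}\binom\Lambda i3^i\le z^{-M}(1+3z)^\Lambda\le(12/\rho)^Mn^{\rho/4}.$$

The lists depend only on $(X,\mu)$. By (F0), the same event has $\mathbb P_0$-probability at most $V^2/n^2$. Inequality (7) now gives $V\ge\frac12n^{\rho/2}$. Hence $M\ge c_\rho\ln n$. After decreasing $c_\rho$, we obtain $\alpha\ge c_\rho\ln n/n$.

*Smaller budgets.* The bound just proved settles the range $\ln n\le\varepsilon\le(2-\rho)\ln n$. For $1\le\varepsilon<\ln n$, apply Lemma 7 with $g=\lfloor\ln n/\varepsilon\rfloor$. Then $n'\ge n^{2/3}$, so $g\varepsilon\le\frac32\ln n'$. The replicated datasets remain in $\mathcal X_n(1,1)$. The preceding bound, at sample size $n'$ with $\rho=\frac12$, gives

$$R\gtrsim\frac{\ln n'}{n'}\gtrsim\frac{\ln^2n}{\varepsilon n}.\qquad∎$$
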